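\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\def\qed{\hfill$\Box$}
\def\bS{{\bf S}}
\def\proof{\noindent{\it Proof.\ }}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cE}{{\cal E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\begin{document}

\title{\LARGE\bf Binary Mean Field Games with Imperfect Repair:\\ The Limits of Uniqueness under Positive Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary action mean field game of Huang and Ma, an idle player moves from $x$ to $x+(1-x)\xi$ and an active player is reset to $0$. For product costs with positive externalities, the game has at most one stationary equilibrium. This paper replaces the reset by a repair $x\mapsto\eta x$. For every constant $\eta\in(0,1)$, however small, and every discount factor and externality, we construct a noise $\xi$ and an increasing state cost for which the game has arbitrarily many stationary equilibria. For convex state costs we find the exact boundary. If $\xi$ has a positive density and $\eta\in[0,1]$ is random with $E\eta<1$, uniqueness holds for all increasing convex state costs and all effort costs if and only if $E\xi+E\eta<1$. For such costs, this inequality also makes every stationary best response a threshold policy.
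\end{abstract}

\section{Introduction}

Mean field games \cite{HMC06,LL07} reduce a large population game to one control problem and one consistency condition. Uniqueness of the solution is usually derived from a contraction estimate or from the monotonicity condition of Lasry and Lions; see \cite{ALS24} for the latter approach under impulse control.

Huang and Ma \cite{HM17} found a different route. In their model the risk level $x\in[0,1]$ of a player grows at random until the player pays to reset it to $0$. The running cost is $R_1(x)R_2(z)$, where $z$ is the population mean. If both factors are strictly increasing and the noise has a positive density, best responses are threshold policies and there is at most one stationary equilibrium. No smallness or convexity is needed. The sequel \cite{HM19} allows more general deterioration and treats existence and comparative statics. Both papers keep the exact reset, and both use the regeneration it provides to compare stationary means.

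In the intended applications, such as security maintenance and vaccination, an effort seldom removes all risk. This paper asks how much of the theory survives when the effort multiplies the state by a factor $\eta\in[0,1]$ with $E\eta<1$. The other hypotheses of the uniqueness theorem in \cite{HM17} are kept, and $\xi$ denotes the deterioration noise. We obtain three answers.

\begin{itemize}
\item \emph{For general increasing costs, no positive constant repair factor preserves uniqueness.} Fix any constant $\eta\in(0,1)$, any discount factor, any effort cost and any $R_2$. For suitable $\xi$ and $R_1$ the game has as many stationary equilibria as we wish, each with a pure policy and a uniformly ergodic state process (Theorem \ref{thm:many}).
\item \emph{For convex costs, the boundary is $E\xi+E\eta=1$.} If $R_1$ is convex and $E\xi+E\eta<1$, all stationary best responses are threshold policies and there is at most one equilibrium (Theorems \ref{thm:br} and \ref{thm:uniq}). If $E\xi+E\eta\ge1$, uniqueness fails for $R_1(x)=x$ and a suitable effort cost (Theorem \ref{thm:weak}). The boundary does not depend on the discount factor or on $R_2$.
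\item \emph{Multiplicity requires a loss of threshold structure.} For every $\eta$ and every increasing $R_1$, at most one equilibrium uses a threshold policy (Theorem \ref{thm:uniq}).
\end{itemize}
We also show that convexity cannot be weakened in the threshold theorem, and that this theorem has no finite horizon counterpart for general mean field sequences.

The uniqueness theorem of Light and Weintraub \cite{LW22} does not cover this model. It requires a stochastically increasing closed-loop kernel, whereas here the kernel drops at the threshold. Imperfect repair of a single machine has been studied in other models; see e.g.\ \cite{KK10}. The work closest to our best response analysis concerns restless bandits \cite{W88}. Ni\~no-Mora \cite{NM20} verifies threshold optimality through a positive marginal work and a monotone index, and we borrow this plan. Dance and Silander \cite{DS19} carry it out for the deterministic variance dynamics of the Kalman filter, for a class of costs that includes convex ones, by means of mechanical words. Under our model both actions have random outcomes. We use instead an interchange argument of the kind familiar in scheduling, and apply the resulting comparison both to the state process and to its derivative with respect to the initial state.

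Section \ref{sec:model} describes the model. Section \ref{sec:comp} compares threshold policies, and Section \ref{sec:br} analyzes the best response. Section \ref{sec:uniq} establishes the boundary for convex costs. Section \ref{sec:many} presents the example with many equilibria, and Section \ref{sec:con} gives closing remarks. The longer proofs are in the appendices.

\section{The Markov Decision Process Model}\label{sec:model}

\subsection{The system dynamics}

A player has state space $\bS=[0,1]$ and two actions, $a_0$ (idle) and $a_1$ (repair). Let $\xi$ and $\eta$ be independent random variables in $\bS$, sampled afresh in each period. From $x$, the two actions lead respectively to
$$
F(x)=x+(1-x)\xi,\qquad G(x)=\eta x .
$$
Write $Q_0h(x)=Eh(F(x))$ and $Q_1h(x)=Eh(G(x))$. The model of \cite{HM17} is the case $\eta\equiv0$.

\subsection{The individual costs}

Given the mean field $z\in\bS$, the one stage cost is $R_1(x)R_2(z)+\gamma1_{\{a=a_1\}}$ with $\gamma>0$. The discount factor is $\rho\in(0,1)$. The following assumptions are in force throughout.

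\medskip
(A1) $\xi$ has a probability density which is positive a.e.\ on $\bS$.

(A2) $E\eta<1$.

(A3) $R_1\ge0$ and $R_2>0$ are continuous and strictly increasing on $\bS$.
\medskip

Denote $\alpha=1-E\xi$ and $\beta=E\eta$. The condition $E\xi+E\eta<1$ then reads $\beta<\alpha$. The word ``increasing'' alone is used in the weak sense.

\subsection{The stationary equations}

After division by $R_2(z)$, the control problem depends on $z$ only through the \emph{price} $r=\gamma/R_2(z)$. For $r\ge0$ the dynamic programming equation is
\begin{equation}\label{dp}
v_r=R_1+\min\{\rho Q_0v_r,\ r+\rho Q_1v_r\}.
\end{equation}
By contraction it has a unique bounded solution. This solution is jointly continuous in $(r,x)$ and satisfies $0\le v_r\le R_1(1)/(1-\rho)$. The advantage of repair is
$$
\Delta_r=\rho(Q_0-Q_1)v_r-r .
$$
We identify a feedback policy with the Borel set $A\subset\bS$ on which it repairs. Its closed-loop kernel is $Q^A=1_{A^c}Q_0+1_AQ_1$. It is optimal at price $r$ if $\{\Delta_r>0\}\subset A\subset\{\Delta_r\ge0\}$. A \emph{threshold policy} is a set $[\theta,1]$ or $(\theta,1]$ with $\theta\in\bS$; this includes $\bS$ and $\emptyset$.

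\begin{defn}
A stationary equilibrium is a triple $(z,A,\pi)$ such that $A$ is optimal at price $\gamma/R_2(z)$, the probability measure $\pi$ is invariant for $Q^A$, and $z=\int x\,\pi(dx)$. Equilibria with the same $\pi$ are counted as one.
\end{defn}

\section{Comparison of Threshold Policies}\label{sec:comp}

\subsection{Discounted comparison}

Differentiating $Q_0h$ and $Q_1h$ in $x$ leads to the kernels
$$
D_0h(x)=E[(1-\xi)h(F(x))],\qquad D_1h(x)=E[\eta h(G(x))].
$$
In this subsection $(K_0,K_1)$ denotes either $(Q_0,Q_1)$ or, provided $\beta\le\alpha$, $(D_0,D_1)$. The masses $\kappa_i=K_i1$ are constants with $\kappa_1\le\kappa_0\le1$. Acting on bounded functions, each $K_i$ preserves monotonicity and right continuity, and does not enlarge Lipschitz constants. Since $F(G(x))-G(F(x))=\xi(1-\eta)\ge0$ and $G(x)\le x\le F(x)$, every increasing $h$ satisfies
\begin{align}
K_1K_0h&\ge K_0K_1h, \label{swap}\\
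(K_0-K_1)h&\ge(\kappa_0-\kappa_1)h. \label{order}
\end{align}

For a policy $A$ define
$$
K^A=1_{A^c}K_0+1_AK_1,\quad H^A=\sum_{t\ge0}\rho^t(K^A)^t,\quad W^A=H^A1_A,\quad g^A=1-\rho(K_0-K_1)W^A .
$$
A superscript $\theta$ stands for $A=[\theta,1]$. For the pair $(Q_0,Q_1)$, $W^A$ is the discounted number of repairs and $g^A$ is the marginal work of \cite{NM20}. For $B\subset A$ the resolvent identity gives
\begin{equation}\label{res}
H^Bf-H^Af=\rho H^B\big[1_{A\setminus B}(K_0-K_1)H^Af\big]=\rho H^A\big[1_{A\setminus B}(K_0-K_1)H^Bf\big].
\end{equation}

\begin{lemma}\label{lem:work}
If $A$ is a threshold policy, then $g^A\ge1-\rho$ on $\bS$.
\end{lemma}

\proof Let $W_0=0$, $W_{n+1}=1_A+\rho K^AW_n$ and $g_n=1-\rho(K_0-K_1)W_n$. Then
\begin{equation}\label{two}
W_{n+1}=\rho K_0W_n+1_Ag_n=1+\rho K_1W_n-1_{A^c}g_n .
\end{equation}
We show by induction that $W_n$ is increasing and $g_n\ge1-\rho$. This is clear for $n=0$. If it holds for $n$, then $W_{n+1}$ is increasing on $A$ and on $A^c$. For $x\notin A$ and $y\in A$ we have $W_{n+1}(x)\le\rho K_0W_n(y)\le W_{n+1}(y)$. So $W_{n+1}$ is increasing. Applying $K_1$ to the first expression in \eqref{two} and $K_0$ to the second, we obtain
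$$
g_{n+1}=1-\rho\kappa_0+\rho^2(K_1K_0-K_0K_1)W_n+\rho K_1(1_Ag_n)+\rho K_0(1_{A^c}g_n).
$$
By \eqref{swap} this is at least $1-\rho$. Finally, $g_n\to g^A$ uniformly. \qed

\medskip
The next lemma finds the price $m$ at which the cost of a threshold policy has no jump at the threshold.

\begin{lemma}\label{lem:glue}
Let $\theta\in\bS$, and let $f\ge0$ be increasing and Lipschitz. There is a function $u$ with $\Lip(u)\le\Lip(f)/(1-\rho)$ such that
\begin{equation}\label{glue}
u=f+\rho K^\theta u+m1_{[\theta,1]},\qquad m:=\rho(K_0-K_1)u(\theta).
\end{equation}
Moreover, $m\ge\rho(K_0-K_1)f(\theta)\ge0$.
\end{lemma}

\proof Define the linear operator
\begin{equation}\label{L}
Lh(x)=\rho\big[K_0h(x\wedge\theta)+K_1h(x\vee\theta)-K_1h(\theta)\big].
\end{equation}
We have $\Lip(Lh)\le\rho\Lip(h)$ and $|Lh(\theta)|\le\rho(|h(\theta)|+\Lip(h))$. Hence $u=\sum_{n\ge0}L^nf$ converges in the Lipschitz norm, and $u=f+Lu$ is \eqref{glue}. The operator $L$ preserves the cone of increasing functions that are nonnegative at $\theta$. So $u-f$ lies in this cone, and \eqref{order} gives both inequalities for $m$. \qed

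\begin{lemma}\label{lem:comp}
Let $f\ge0$ be increasing and right continuous on $\bS$.

i) For each $\theta\in\bS$, \ $(K_0-K_1)H^\theta f(\theta)\ge(1-\rho)(K_0-K_1)f(\theta)$.

ii) If $B\subset A$ are nonempty threshold policies, then $H^Af\le H^Bf$.
\end{lemma}

\proof i) For Lipschitz $f$, \eqref{glue} gives $u=H^\theta f+mW^\theta$. Applying $\rho(K_0-K_1)$ at $\theta$, we obtain
$$
\rho(K_0-K_1)H^\theta f(\theta)=m\,g^\theta(\theta).
$$
The claim follows from Lemmas \ref{lem:work} and \ref{lem:glue}. A general $f$ is the bounded pointwise limit of the increasing Lipschitz functions $n\int_x^{x+1/n}f(y\wedge1)\,dy$.

ii) By adding $\varepsilon x$ to $f$ and letting $\varepsilon\to0$ at the end, we may assume $(K_0-K_1)f>0$ on $[0,1)$. For $\theta<1$ the function $(K_0-K_1)H^\theta f$ is right continuous, and it is positive at $\theta$ by i). So \eqref{res} gives $H^{\theta'}f\ge H^\theta f$ for all $\theta'$ in a right neighborhood of $\theta$. Also by \eqref{res}, for some constant $C$,
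$$
|H^{\theta'}f(x)-H^\theta f(x)|\le C\,H^{\theta'}1_{[\theta,\theta')}(x)\to0\quad\mbox{as }\theta\uparrow\theta' .
$$
Thus $\theta\mapsto H^\theta f(x)$ is left continuous, and does not fall below its current value immediately to the right of any point. Such a function is increasing. Finally, the last expression in \eqref{res} shows that $H^{(\theta,1]}f=\lim_{\theta'\downarrow\theta}H^{\theta'}f$ pointwise for $\theta<1$. \qed

\subsection{Stationary distributions}

We now extend the comparison theorem \cite[Theorem 5]{HM17} to processes which need not return to a resetting point.

\begin{theorem}\label{thm:comp}
Let $B\subset A$ be threshold policies with invariant distributions $\pi_B$ and $\pi_A$. Then $\pi_B$ stochastically dominates $\pi_A$.
\end{theorem}

\proof Taking means shows that the only invariant distributions of $Q_1$ and $Q_0$ are $\delta_0$ and $\delta_1$, respectively. This settles the cases $A=\bS$ and $B=\emptyset$. The case $B=\{1\}$ does not occur: we would have $\pi_B(\{1\})=P(\eta=1)\pi_B(\{1\})$, so $\pi_B$ would be $Q_0$-invariant with no mass at $1$.

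In the remaining cases both policies omit $0$ and contain an interval $(\theta,1]$ with $\theta<1$. An invariant distribution of such a policy charges the idle set, since otherwise it would be $Q_1$-invariant and equal to $\delta_0$. By (A1) it then charges every subset of $(\theta,1)$ of positive Lebesgue measure. Hence two invariant distributions of the same policy cannot be mutually singular. So each policy has only one, which is therefore ergodic.

Let $f\ge0$ be continuous and increasing, and use the pair $(Q_0,Q_1)$. By the ergodic theorem, $(1-\rho)H^Af(x)\to\int f\,d\pi_A$ as $\rho\uparrow1$ for $\pi_A$-a.e.\ $x$, and likewise for $B$. Both limits hold at Lebesgue almost every $x\in(\theta,1)$. Lemma \ref{lem:comp} is valid for every $\rho$, so $\int f\,d\pi_A\le\int f\,d\pi_B$. \qed

\section{The Best Response}\label{sec:br}

Under exact resetting $Q_1v_r$ is constant, and the threshold structure follows from the monotonicity of $v_r$. Under imperfect repair $\Delta_r$ is a difference of two increasing functions, and a further argument is needed.

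\begin{theorem}\label{thm:br}
Suppose $R_1$ is convex and $E\xi+E\eta<1$. There is a strictly increasing function $m$ on $\bS$ such that, for all $r\ge0$,
$$
\Delta_r(x)>0\ \mbox{ if }m(x)>r,\qquad \Delta_r(x)<0\ \mbox{ if }m(x)<r .
$$
In particular, every optimal policy is a threshold policy.
\end{theorem}

\proof See Appendix A. \qed

\medskip
No larger class of state costs has this property.

\begin{proposition}\label{prop:convex}
If $R_1$ is not convex, there exist $\xi$, a constant $\eta$ with $E\xi+\eta<1$, a discount factor $\rho$ and a price $r>0$ for which no threshold policy is optimal.
\end{proposition}

\proof A continuous nonconvex function is not midpoint convex. So there are $a\ge0$ and $h>0$ with $a+2h\le1$, and a number $s>0$, such that
$$
R_1(a+h)-R_1(a)>s>R_1(a+2h)-R_1(a+h).
$$
Take $\eta\equiv1-h$, $x_1=a/(1-h)$ and $x_2=(a+h)/(1-h)$. For $\xi\equiv h$ the display reads $(Q_0-Q_1)R_1(x_1)>s>(Q_0-Q_1)R_1(x_2)$. This persists for a nearby law of $\xi$ which satisfies (A1) and $E\xi<h$. Since $0\le v_r-R_1\le\rho R_1(1)/(1-\rho)$, for small $\rho$ and $r=\rho s$ we get $\Delta_r(x_1)>0>\Delta_r(x_2)$, although $x_1<x_2$. \qed

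\medskip
For exact resetting, \cite[Theorem 1]{HM17} gives threshold policies on a finite horizon against any sequence $(z_t)$. This statement fails for every constant $\eta\equiv\beta\in(0,1)$, even under the hypotheses of Theorem \ref{thm:br}.

\begin{example}\rm
Take the horizon $T=2$ and put $c_t=\rho^tR_2(z_t)$. Choose $R_2$ and $z_1<z_2$ so that $c_2/c_1>\max\{1/\beta,\rho/(1-\rho)\}$. First let $\xi\equiv q\in(0,1-\beta)$. Fix $x_0\in(0,1)$, and set $y=F(\beta x_0)$, $R_1(x)=(x-y)^+$ and $\gamma=c_1(F(x_0)-y)/(1-\rho)$. For $x\ge x_0$ close to $x_0$, and apart from the state cost at time $0$, the plans $(a_1,a_0)$ and $(a_0,a_1)$ cost
$$
\gamma+c_2\beta(1-q)(x-x_0)\qquad\mbox{and}\qquad\gamma+c_1(1-q)(x-x_0).
$$
At $x_0$ the other two plans cost $(1+\rho)\gamma$ and at least $(1+c_2/c_1)(1-\rho)\gamma>\gamma$. So idling is strictly optimal at some $x_1>x_0$. After a slight decrease of $\gamma$ this remains true, and repair becomes strictly optimal at $x_0$. Both strict inequalities survive when we add $\varepsilon x$ to $R_1$ and perturb $\xi$ slightly to meet (A1).
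\end{example}

\section{Uniqueness and Its Boundary for Convex Costs}\label{sec:uniq}

\subsection{Uniqueness}

\begin{theorem}\label{thm:uniq}
i) There is at most one stationary equilibrium with a threshold policy.

ii) If $R_1$ is convex and $E\xi+E\eta<1$, there is at most one stationary equilibrium. If in addition $P(\eta=0)=0$, there is exactly one.
\end{theorem}

\proof i) Let $(z_l,A_l,\pi_l)$, $l=1,2$, be equilibria with threshold policies. Any two threshold policies are nested, so $\pi_1$ and $\pi_2$ are stochastically ordered by Theorem \ref{thm:comp}. If $z_1=z_2$, it follows that $\pi_1=\pi_2$.

Suppose $z_1>z_2$. Then the prices satisfy $r_1<r_2$, and Theorem \ref{thm:comp} forces $A_1\subsetneq A_2$. With the pair $(Q_0,Q_1)$, the cost of a policy $A$ at price $r$ is $H^AR_1+rW^A$. Adding the two optimality inequalities gives $W^{A_1}\ge W^{A_2}$ on $\bS$. On the other hand,
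$$
W^{A_2}-W^{A_1}=H^{A_2}\big[1_{A_2\setminus A_1}\,g^{A_1}\big],
$$
which is positive on $A_2\setminus A_1$ by Lemma \ref{lem:work}. This is a contradiction.

ii) Uniqueness follows from i) and Theorem \ref{thm:br}. Existence is proved in Appendix B. \qed

\subsection{Weak repair}

\begin{theorem}\label{thm:weak}
Let $\rho$ and $R_2$ be given.

i) If $E\xi+E\eta>1$ and $R_1$ is concave (for instance, linear), there is $\gamma>0$ for which the means of the stationary equilibria cover a nonempty open interval.

ii) If $E\xi+E\eta=1$ and $R_1(x)=x$, there is $\gamma>0$ for which there are at least two stationary equilibria.
\end{theorem}

\proof i) Value iteration shows that $v_r$ is increasing and concave, and then \eqref{dp} gives $v_r(1)>v_r(0)$. Since $v_r$ lies above its chord,
$$
\Delta_r(0)-\Delta_r(1)=\rho\big[Ev_r(\xi)+Ev_r(\eta)-v_r(0)-v_r(1)\big]\ge\rho(E\xi+E\eta-1)\big(v_r(1)-v_r(0)\big)>0 .
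$$
The sum $\Delta_r(0)+\Delta_r(1)$ is positive at $r=0$ and negative for large $r$, so it vanishes at some $r^*>0$. For all $r$ near $r^*$ we then have $\Delta_r(0)>0>\Delta_r(1)$, and both $0$ and $1$ are absorbing under an optimal policy. Take $\gamma=r^*R_2(1/2)$. For every $z$ near $1/2$, the distribution $(1-z)\delta_0+z\delta_1$ gives an equilibrium.

ii) At $r^*=\rho(1-\alpha)/(1-\rho\alpha)$, the solution of \eqref{dp} is $x/(1-\rho\alpha)+r^*/(1-\rho)$, and $\Delta_{r^*}\equiv0$. So every policy is optimal. By Lemma \ref{lem:atom}, the policy $[1/2,1]$ has an invariant distribution $\pi$ with no atom at $1$. Its mean $z$ is positive because $0$ is an idle state. Take $\gamma=r^*R_2(z)$. Then $(z,[1/2,1],\pi)$ and $(z,\{0\},(1-z)\delta_0+z\delta_1)$ are different equilibria. \qed

\begin{corollary}
Fix $\xi$, $\eta$, $\rho$ and $R_2$. The game has at most one stationary equilibrium for every $\gamma>0$ and every convex $R_1$ satisfying (A3) if and only if $E\xi+E\eta<1$.
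\end{corollary}

\begin{example}\rm
In the special case treated in \cite[Section 5.1]{HM19}, $\xi$ is uniform and the running cost is $x(c+z)$ with $c>0$. Uniqueness for all effort costs holds exactly when a repair removes more than half of the risk on average.
\end{example}

\section{Multiple Equilibria under Any Constant Repair Factor}\label{sec:many}

The examples of Theorem \ref{thm:weak} need a weak repair, and they rely on two absorbing states. Without convexity, neither feature is needed.

\begin{theorem}\label{thm:many}
Let $\eta\equiv\beta\in(0,1)$, and let $\rho$, $\gamma$, $R_2$ and an integer $n\ge2$ be given. There exist $\xi$ satisfying (A1) with $E\xi+\beta<1$, and a Lipschitz function $R_1$ satisfying (A3), such that the game has at least $n$ stationary equilibria with distinct means. In each of them the closed-loop state process is uniformly ergodic.
\end{theorem}

\proof See Appendix C. \qed

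\medskip
The idea is as follows. For a logarithmic state cost, a proportional repair saves the same amount at every state. A small perturbation of such a cost can therefore decide in which order the states turn idle as the price rises. We let high and low risk states turn idle alternately. Each time a low state is added, the players spend more of their time at low risk, and the stationary mean falls although repair has become more expensive. This reverses the monotonicity on which the uniqueness proof rests.

\begin{remark}\label{rem:gap}
If $R_2$ and $\gamma$ may be chosen as well, the equilibria stay apart as $\beta\to0$. For every $\beta$ and $\rho$ in $(0,1)$ there is such a game with $R_2(z)=1+cz$, $c>0$, and two equilibria whose means differ by more than $1/13$. The proof is at the end of Appendix C.
\end{remark}

\section{Conclusion}\label{sec:con}

For general increasing state costs, positive externalities guarantee uniqueness under exact resetting and under no constant repair factor in $(0,1)$. For convex state costs they guarantee it precisely when $E\xi+E\eta<1$. The noise and the cost in Theorem \ref{thm:many} depend on the repair factor, and we have not characterized the individual nonconvex costs for which uniqueness holds.

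\section*{Appendix A: Proof of Theorem \ref{thm:br}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Here $H^\theta$, $W^\theta$ and $g^\theta$ refer to the pair $(Q_0,Q_1)$, and $\tilde H^\theta$ refers to $(D_0,D_1)$. In Steps 1--3 we assume that $R_1$ is Lipschitz. Let $u_\theta$ and $m(\theta)\ge0$ be given by Lemma \ref{lem:glue} for $(Q_0,Q_1)$ and $f=R_1$. Put
$$
\Lambda(x,\theta)=\rho(Q_0-Q_1)u_\theta(x)-m(\theta).
$$
Then $\Lambda(\theta,\theta)=0$ and $|\Lambda(x,\theta)|\le C|x-\theta|$, with $C$ independent of $x$ and $\theta$.

\medskip\noindent{\it Step 1. Dependence on the threshold.}
Let $\theta<\theta'$. Applying $I-\rho Q^{[\theta',1]}$ to both sides and using \eqref{glue}, we verify
$$
u_{\theta'}-u_\theta=\big(m(\theta')-m(\theta)\big)W^{\theta'}+H^{\theta'}\big[1_{[\theta,\theta')}\Lambda(\cdot,\theta)\big].
$$
It follows that
\begin{equation}\label{env}
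\big|\Lambda(x,\theta')-\Lambda(x,\theta)+\big(m(\theta')-m(\theta)\big)g^{\theta'}(x)\big|\le C(\theta'-\theta)\,(Q_0+Q_1)H^{\theta'}1_{[\theta,\theta')}(x).
\end{equation}
Taking $x=\theta'$ and using Lemma \ref{lem:work}, we see that $m$ is Lipschitz. Then so is $\Lambda(x,\cdot)$. For fixed $x$ and $\theta'$, the right side of \eqref{env} is $o(\theta'-\theta)$ as $\theta\uparrow\theta'$. Hence for each $x$,
\begin{equation}\label{der}
\partial_\theta\Lambda(x,\theta)=-m'(\theta)g^\theta(x)\quad\mbox{for a.e. }\theta .
\end{equation}

\medskip\noindent{\it Step 2. Monotonicity of $m$.}
Let $f$ be the right derivative of $R_1$, extended to $x=1$ by its left limit. It is bounded, nonnegative, increasing and right continuous. If $h$ is a primitive of a bounded Borel function $k$, then $Q_ih$ is a primitive of $D_ik$ by Fubini's theorem. So $Lh$ in \eqref{L} is a primitive of $\rho(1_{[0,\theta)}D_0+1_{[\theta,1]}D_1)k$. Summing the series which defines $u_\theta$, we find that $u_\theta$ is a primitive of $\tilde H^\theta f$.

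For $\theta<\theta'$, Lemma \ref{lem:comp} ii) gives $\tilde H^{\theta'}f\ge\tilde H^\theta f$. Therefore
\begin{align*}
m(\theta')&=\rho E\int_{G(\theta')}^{F(\theta')}\tilde H^{\theta'}f(y)\,dy\ \ge\ \rho(Q_0-Q_1)u_\theta(\theta')\\
&=m(\theta)+\rho\int_\theta^{\theta'}(D_0-D_1)\tilde H^\theta f(y)\,dy .
\end{align*}
The last integrand is right continuous. By Lemma \ref{lem:comp} i) and \eqref{order}, its value at $\theta$ is at least $(1-\rho)(\alpha-\beta)f(\theta)$. So $m'\ge\rho(1-\rho)(\alpha-\beta)f$ a.e., that is,
\begin{equation}\label{mon}
m-\rho(1-\rho)(\alpha-\beta)R_1\quad\mbox{is increasing.}
\end{equation}
In particular $m$ is strictly increasing.

\medskip\noindent{\it Step 3. Verification.}
By \eqref{der} and Lemma \ref{lem:work}, the function $\Lambda(x,\cdot)+(1-\rho)m$ is decreasing. Hence $\Lambda(x,\theta)\ge(1-\rho)(m(x)-m(\theta))$ for $x\ge\theta$, and the reverse inequality holds for $x\le\theta$. By \eqref{glue}, $u_\theta$ thus solves \eqref{dp} at $r=m(\theta)$, and $\Delta_r=\Lambda(\cdot,\theta)$.

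For $r<m(0)$ the solution of \eqref{dp} is $u_0-(m(0)-r)/(1-\rho)$, with $\Delta_r=\Lambda(\cdot,0)+m(0)-r$. For $r>m(1)$ it is $u_1$, with $\Delta_r=\Lambda(\cdot,1)+m(1)-r$. Since $m$ is continuous, these cases cover all prices. In each case,
\begin{equation}\label{sign}
\begin{aligned}
\Delta_r(x)&\ge(1-\rho)(m(x)-r)&&\mbox{if }m(x)>r,\\
\Delta_r(x)&\le(1-\rho)(m(x)-r)&&\mbox{if }m(x)<r.
\end{aligned}
\end{equation}

\medskip\noindent{\it Step 4. General convex costs.}
For $n\ge2$, replace $R_1$ on $[1-1/n,1]$ by a supporting line at $1-1/n$. The resulting costs are convex, strictly increasing and Lipschitz. They converge uniformly to $R_1$, so their value functions converge uniformly to $v_r$. The corresponding functions $m_n$ are increasing, and they take values in $[0,R_1(1)/(1-\rho)]$ because each $u_\theta$ is a value function. By Helly's theorem a subsequence converges pointwise to a function $m$. Both \eqref{mon} and \eqref{sign} pass to the limit. \qed

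\section*{Appendix B: Invariant State-Action Measures}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\setcounter{lemma}{0}

As in \cite{JR88}, it is convenient to work with joint distributions of states and actions. Call a pair $\mu=(\mu_0,\mu_1)$ of measures on $\bS$ \emph{invariant} if $\pi=\mu_0+\mu_1$ is a probability measure and $\mu_0Q_0+\mu_1Q_1=\pi$. Let $\cE(r)$ be the set of invariant pairs with
$$
\int\Delta_r^+\,d\mu_0+\int\Delta_r^-\,d\mu_1=0 .
$$
Denote $z(\mu)=\int x\,\pi(dx)$ and $\Psi(r,\mu)=rR_2(z(\mu))-\gamma$.

The kernels $Q_0$ and $Q_1$ preserve continuity. Hence, under any policy, every weak limit point of the time averages of the state-action distributions is an invariant pair. An optimal policy gives in this way an element of $\cE(r)$. Thus $\cE(r)$ is nonempty and convex. Its graph is weakly closed, since $\Delta_r(x)$ is jointly continuous.

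\begin{lemma}\label{lem:cross}
Let $r'<r''$, $\mu'\in\cE(r')$ and $\mu''\in\cE(r'')$. If $\Psi(r',\mu')\Psi(r'',\mu'')\le0$, there exist $r\in[r',r'']$ and $\mu\in\cE(r)$ with $\Psi(r,\mu)=0$.
\end{lemma}

\proof Consider the two sets $\{r\in[r',r'']:\ \pm\Psi(r,\mu)\ge0\mbox{ for some }\mu\in\cE(r)\}$. They are nonempty, they cover $[r',r'']$, and they are closed by weak compactness. So they share a point $r$. A suitable convex combination of the two corresponding pairs in $\cE(r)$ has $\Psi=0$. \qed

\begin{lemma}\label{lem:atom}
If $\mu$ is invariant and $\mu_0(\{1\})=0$, then $\pi$ has no atom in $(0,1]$. For $0<\theta<1$, the policy $[\theta,1]$ has an invariant distribution with no atom in $(0,1]$.
\end{lemma}

\proof Let $\nu$ be the atomic part of $\pi$ on $(0,1]$. By (A1), $\mu_0Q_0$ has no atoms. So for $y>0$,
$$
\nu(\{y\})=E\big[\mu_1(\{y/\eta\});\ \eta>0\big]\le(\nu Q_1)(\{y\}).
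$$
Multiplying by $y$ and summing gives $\int x\,d\nu\le\beta\int x\,d\nu$, so $\nu=0$. Time averaging under $[\theta,1]$ gives an invariant pair with $\mu_0$ carried by $[0,\theta]$ and $\mu_1$ carried by $[\theta,1]$. It has no atom at $\theta$, so its sum is invariant for this policy. \qed

\medskip
\noindent{\it Proof of existence in Theorem \ref{thm:uniq} ii).}
We have $\Psi\le0$ at $r=\gamma/R_2(1)$ and $\Psi\ge0$ at $r=\gamma/R_2(0)$. Lemma \ref{lem:cross} gives $r$ and $\mu\in\cE(r)$ with $\Psi(r,\mu)=0$. By Theorem \ref{thm:br}, $\Delta_r$ has at most one zero $\theta$. Hence $\mu$ comes from an optimal feedback policy unless both $\mu_0$ and $\mu_1$ have an atom at $\theta$. We exclude this in three cases.

If $0<\theta<1$, then $\Delta_r(1)>0$ and Lemma \ref{lem:atom} applies. If $\theta=0$, invariance and $P(\eta=0)=0$ give $\pi(\{0\})=\mu_1(\{0\})$, so $\mu_0(\{0\})=0$. If $\theta=1$, invariance gives $\pi(\{1\})=\mu_0(\{1\})+P(\eta=1)\mu_1(\{1\})$, so $\mu_1(\{1\})=0$. \qed

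\section*{Appendix C: Proof of Theorem \ref{thm:many}}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{C.\arabic{lemma}}
\setcounter{lemma}{0}

Multiplying $R_1$ and $\gamma$ by the same positive constant does not change the equilibria. So we may assume $\gamma=R_2(1/4)$. We choose, in this order, sites $q_j$, a width $w$, a cost perturbation $\delta$ and a noise level $\varepsilon$.

\subsection*{C.1\quad The sites}

Let $M=n+1$. Define $p>0$ by $\frac12+\frac p8+np=1$, and put $p_1=\frac12+\frac p8$ and $p_j=p$ for $2\le j\le M$. For $q_1,\dots,q_M\in(0,1)$ set
$$
\zeta_k=\frac{\sum_{j\le k}p_jq_j}{1+\sum_{j\le k}p_j},\qquad1\le k\le M .
$$
Start from $q_1=\frac34$, $q_j=\frac18$ for even $j$, and $q_j=\frac38$ for odd $j\ge3$. Then $\sum_{j\le k}p_j(q_j-\frac14)-\frac14=(-1)^{k+1}\frac p{16}$, and so
\begin{equation}\label{alt}
\sigma:=\min_k\,(-1)^{k+1}\big(\zeta_k-\tfrac14\big)>0 .
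\end{equation}
Now perturb the $q_j$ slightly, keeping \eqref{alt}, so that they are distinct and none belongs to the compact set
$$
Y=\{0\}\cup\big\{\beta^t,\ \beta^{t+1}q_i,\ \beta^t(q_i+q_j-q_iq_j):\ t=0,1,2,\dots,\ 1\le i,j\le M\big\}.
$$
This is possible because only the zero sets of countably many nonzero polynomials must be avoided.

Choose an integer $t_0\ge1$ so large that $w=\beta^{t_0-1/2}$ satisfies $w<\sigma/8$, and the sites are at distance more than $8w$ from one another and from $Y$. Denote $N_j=[q_j-3w,q_j+3w]$ and
$$
\chi_{j,l}(x)=\min\big\{1,\ (l+1-|x-q_j|/w)^+\big\},\qquad l=1,2,3 .
$$
The function $\chi_{j,l}$ equals $1$ within distance $lw$ of $q_j$, and vanishes at distance $(l+1)w$ or more.

\subsection*{C.2\quad The cost and the noise}

Let $\lambda=(1-\rho)/2$ and $e=\sum_j\lambda^{2j}\chi_{j,2}$. Choose $\delta>0$ so small that
\begin{equation}\label{delta}
\delta\Lip(e)<(1-\beta)\sqrt\beta,\qquad\sqrt\beta<1-2\delta,\qquad(1-\delta)R_2\big(\tfrac14+\tfrac\sigma2\big)>R_2\big(\tfrac14\big).
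\end{equation}
Define
$$
d(x)=\min\{x/w,1\}-\delta e(x),\qquad R_1(x)=\frac{1-\rho}{\rho}\sum_{t\ge0}d(\beta^tx),\qquad r_k=1-\delta\lambda^{2k+1}.
$$
Then $R_1$ is Lipschitz, $R_1(0)=0$, and $1-\delta<r_1<\dots<r_M<1$. The sum $\sum_t\min\{\beta^tx/w,1\}$ has slope at least $\beta^{t_0}/w=\sqrt\beta$. The sum $\delta\sum_te(\beta^tx)$ has Lipschitz constant at most $\delta\Lip(e)/(1-\beta)$. So $R_1$ is strictly increasing.

Write $U[a,b]$ for the uniform distribution, and let $\xi$ have the distribution
$$
(1-\varepsilon-\varepsilon^2)\,U[0,\varepsilon^2]+\varepsilon\sum_jp_j\,U[q_j,q_j+\varepsilon]+\varepsilon^2\,U[0,1].
$$
Its density is at least $\varepsilon^2$, and $E\xi=O(\varepsilon)$. So (A1) and $E\xi+\beta<1$ hold for small $\varepsilon$. For each Lipschitz function $\psi$ we have, uniformly on $\bS$,
\begin{equation}\label{gen}
Q_0\psi-\psi=\varepsilon(J\psi-\psi)+O(\varepsilon^2),\qquad J\psi(x):=\sum_jp_j\psi\big(x+(1-x)q_j\big).
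\end{equation}
The lemmas below hold for all sufficiently small $\varepsilon$.

\begin{lemma}\label{lem:policy}
i) For every $r\in[r_1,r_M]$, $\Delta_r<0$ on $[0,(1-\delta)w]$, and $\Delta_r>0$ on $[w,1]\setminus\bigcup_jN_j$.

ii) $\Delta_{r_k}<0$ on $[q_j-2w,q_j+2w]$ for $j\le k$, and $\Delta_{r_k}>0$ on $N_j$ for $j>k$.
\end{lemma}

\proof First consider $\xi\equiv0$, with value function $v_r^0$ and advantage $\Delta_r^0$. Put $s=R_1/(1-\rho)-v_r^0$. Since $d(x)=\rho(R_1(x)-R_1(\beta x))/(1-\rho)$, equation \eqref{dp} becomes
$$
s=\max\{\rho s,\ b\},\qquad b(x):=d(x)-r+\rho s(\beta x).
$$
Hence $s=b^+$ and $\Delta_r^0=b-\rho b^+$. Since $d\le1$, we have $0\le s\le(1-r)/(1-\rho)$. Writing $r=1-\delta\tau$ with $\lambda^{2M+1}\le\tau\le\lambda^3$, we obtain
$$
d-1+\delta\tau\ \le\ b\ \le\ d-1+\frac{\delta\tau}{2\lambda}.
$$
On the four sets in the statement, in the order listed, this gives
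$$
b\le-\delta\big(1-\tfrac12\lambda^2\big),\quad b\ge\delta\lambda^{2M+1},\quad b\le-\tfrac12\delta\lambda^{2k},\quad b\ge\delta(1-\lambda)\lambda^{2k+1}.
$$
So $\Delta_r^0$ has the required signs, with a uniform margin.

Value iteration gives $\Lip(v_r^0)\le\Lip(R_1)/(1-\rho)$. For the actual noise, the contraction property then yields
$$
\|v_r-v_r^0\|_\infty\le\frac{\rho}{1-\rho}\|Q_0v_r^0-v_r^0\|_\infty=O(\varepsilon).
$$
Thus $\Delta_r-\Delta_r^0=O(\varepsilon)$, uniformly in $r$ and $x$. \qed

\subsection*{C.3\quad The stationary means}

\begin{lemma}\label{lem:mean}
For $1\le k\le M$ and every $\mu\in\cE(r_k)$, we have $|z(\mu)-\zeta_k|<\sigma/2$.
\end{lemma}

\proof All estimates below are uniform in $\mu$. By Lemma \ref{lem:policy}, $\mu_0$ is carried by $Z=[0,w]\cup\bigcup_{j\le k}N_j$, and $\mu_1$ is carried by $[(1-\delta)w,1]$. Invariance means
\begin{equation}\label{bal}
\int\big(\psi(x)-\psi(\beta x)\big)\,\mu_1(dx)=\int(Q_0\psi-\psi)\,d\mu_0 .
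\end{equation}
The choice $\psi(x)=x$ gives $\mu_1(\bS)=O(\varepsilon)$.

Fix $j\le k$. Let $\chi$ be $\chi_{j,1}$ or $\chi_{j,3}$, and take the Lipschitz function $\psi(x)=\sum_{t\ge0}\chi(\beta^tx)$. Then $\psi(x)-\psi(\beta x)=\chi(x)$. The function $\chi$ vanishes within distance $3w$ of $Y$ and of the other sites. We use three consequences.

\begin{itemize}
\item For $x\in Z$ and $t\ge1$, the point $\beta^tx$ is within $3w$ of $Y$. So $\psi=\chi$ on $Z$.
\item For $x\in N_i$, every point $\beta^t(x+(1-x)q_l)$, $t\ge0$, is within $3w$ of $Y$. So $J\psi(x)=0$.
\item For $x\in[0,w]$, the point $x+(1-x)q_l$ is within $w$ of $q_l$, and its multiples by $\beta^t$, $t\ge1$, are within $w$ of $Y$. So $J\psi(x)=p_j$.
\end{itemize}
Denote $a=\mu_0([0,w])$. Then \eqref{gen} and \eqref{bal} give
$$
\frac1\varepsilon\int\chi\,d\mu_1+\int\chi\,d\mu_0=p_ja+O(\varepsilon).
$$
For $\chi=\chi_{j,3}\ge1_{N_j}$ this implies $\mu_0(N_j)\le p_ja+O(\varepsilon)$. For $\chi=\chi_{j,1}\le1_{N_j}$ the first integral vanishes by Lemma \ref{lem:policy} ii), and we get the reverse bound. Hence $\mu_0(N_j)=p_ja+O(\varepsilon)$. Since the total mass is one, $a(1+\sum_{j\le k}p_j)=1+O(\varepsilon)$. Therefore $|z(\mu)-\zeta_k|\le3w+O(\varepsilon)<\sigma/2$. \qed

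\subsection*{C.4\quad Ergodicity and pure policies}

\begin{lemma}\label{lem:doeb}
Let $\ell=2t_0+2$. There are $c_0>0$ and a probability measure $\phi$ such that, for every $r\in[r_1,r_M]$ and all policies $A_1,\dots,A_\ell$ optimal at $r$,
$$
Q^{A_1}\cdots Q^{A_\ell}(x,\cdot)\ge c_0\,\phi(\cdot),\qquad x\in\bS .
$$
\end{lemma}

\proof Let $I=(\max\{1-w,\sqrt\beta\},1]$, and let $\phi$ be uniform on $I$. By Lemma \ref{lem:policy} i), every idle state lies to the left of $I$. So the transition from an idle state has density at least $\varepsilon^2$ on $I$.

After $t_0$ consecutive repairs the state is at most $\beta^{t_0}=\sqrt\beta\,w<(1-2\delta)w$, where idling is strictly optimal. Hence the first idle time is at most $t_0$. With probability at least $\varepsilon^2|I|$ the next state $y$ belongs to $I$. For $t<t_0$ the point $\beta^ty$ exceeds $w$ and is within $w$ of $Y$, so exactly $t_0$ repairs follow. The state is then below $(1-2\delta)w$, at a time between $t_0+1$ and $2t_0+1$.

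Take $\varepsilon$ so small that $\varepsilon+\varepsilon^2\le\frac12$ and $t_0\varepsilon^2\le\delta w$. With probability at least $2^{-t_0}$, all remaining moves up to time $2t_0+1$ have size at most $\varepsilon^2$. The player is then idle at that time. One more transition proves the claim with $c_0=2^{-t_0}\varepsilon^4|I|^2$. \qed

\medskip
Lemma \ref{lem:doeb} is a Doeblin condition. So each policy $A$ that is optimal at a price in $[r_1,r_M]$ generates a uniformly ergodic process \cite[Theorem 16.0.2]{MT09}. Denote its invariant distribution by $\pi_A$, and the mean of $\pi_A$ by $z_A$.

\begin{lemma}\label{lem:pure}
For $r\in[r_1,r_M]$ and $\mu\in\cE(r)$, there is a policy $A$, optimal at $r$, with $z_A=z(\mu)$.
\end{lemma}

\proof We use the span contraction argument of average cost control; see e.g.\ \cite{HL89}. Let $O(x)\subset\{0,1\}$ be the set of indices of the optimal actions at $x$. For bounded Borel $h$ define
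$$
{\cal T}h(x)=x+\min_{i\in O(x)}Q_ih(x),\qquad\osc(h)=\sup h-\inf h .
$$
We have $P(h-h')\le{\cal T}^\ell h-{\cal T}^\ell h'\le P'(h-h')$, where $P$ and $P'$ are products of $\ell$ optimal closed-loop kernels. By Lemma \ref{lem:doeb}, ${\cal T}^\ell$ contracts $\osc$ by the factor $1-c_0$. It therefore has a unique fixed point modulo constants, which ${\cal T}$ also fixes. So ${\cal T}h=h+z_-$ for some bounded $h$ and some constant $z_-$.

Integrating the inequality $h(x)+z_-\le x+Q_ih(x)$ against $\mu_i$ and adding over $i$ gives $z_-\le z(\mu)$. A policy $A_-$ attaining the minimum has $z_{A_-}=z_-$. With the maximum in place of the minimum, we obtain an optimal policy $A_+$ with $z_{A_+}\ge z(\mu)$.

For a single optimal policy $B$, the same argument gives $h_B$ with $h_B(x)+z_B=x+Q^Bh_B(x)$ and $\osc(h_B)\le\ell/c_0$. If $A$ is also optimal, integration against $\pi_A$ yields
\begin{equation}\label{cont}
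|z_A-z_B|=\Big|\int(Q^A-Q^B)h_B\,d\pi_A\Big|\le\frac{\ell}{c_0}\,\pi_A(A\triangle B).
\end{equation}
The policies $A(s)=(A_-\cap[0,s])\cup(A_+\cap(s,1])$, $0\le s\le1$, are optimal. Since $0$ is always idle, they run from $A_+$ to $A_-$. Each of them repairs at $1$, so $\pi_{A(s)}$ has no atom in $(0,1]$ by Lemma \ref{lem:atom}. By \eqref{cont}, $z_{A(s)}$ is continuous in $s$, and so it takes the value $z(\mu)$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm:many}.}
Let $\mu\in\cE(r_k)$. If $k$ is odd, \eqref{alt} and Lemma \ref{lem:mean} give $z(\mu)>\frac14+\frac\sigma2$, so $\Psi(r_k,\mu)>0$ by \eqref{delta}. If $k$ is even, then $z(\mu)<\frac14$ and $r_k<1$, so $\Psi(r_k,\mu)<0$. By Lemmas \ref{lem:cross} and \ref{lem:pure}, each of the $n$ intervals $(r_k,r_{k+1})$ contains a price $r$ with an optimal policy $A$ such that $rR_2(z_A)=\gamma$. Then $(z_A,A,\pi_A)$ is a stationary equilibrium with a uniformly ergodic state process. The $n$ prices are distinct, and hence so are the means. \qed

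\medskip
\noindent{\it Proof of Remark \ref{rem:gap}.}
Lemmas \ref{lem:policy}--\ref{lem:doeb} use neither \eqref{alt} nor the last condition in \eqref{delta}. They hold for any probability weights $p_j$, any distinct sites outside $Y$, and any prescribed $\sigma>0$. Take $M=2$, $p_1=p_2=\frac12$, $q_1$ near $1$ and $q_2$ near $0$. Then $\zeta_1$ is near $\frac13$ and $\zeta_2$ is near $\frac14$. For small $\sigma$ and $\delta$, policies optimal at $r_1$ and $r_2$ have stationary means with $z_1-z_2>\frac1{13}$ and $r_1z_1>r_2z_2$. Put $c=(r_2-r_1)/(r_1z_1-r_2z_2)>0$. Then $r_1(1+cz_1)=r_2(1+cz_2)$, and we take this common value as $\gamma$. \qed

\end{document}
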